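# Worst-case convergence rates for ℓ¹-regularization under restricted injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted injectivity is the bound $\|x\|_1\le\gamma_n\|Ax\|$ for $n$-sparse $x$. It is equivalent to two of the three parts of a source condition from which Flemming, Hofmann and Veselić derived convergence rates for $\ell^1$-regularization. We determine what it yields without the third part, for injective operators with $\|Ax\|\le\|x\|_2$ and nondecreasing constants $\gamma_n>\sqrt n$.

A non-sparse solution has a convergence rate valid for all these operators if and only if $\sum_n 1/(\sqrt n\,\gamma_n)$ diverges. If the series diverges and $\gamma_n/\sqrt n$ increases to infinity, we obtain upper and lower bounds for the worst-case error which agree up to constant factors and an arbitrarily small change of one parameter. For $\gamma_n=\sqrt n\max\{2,K\log n\}$ and solutions with $\ell^1$-tails of order $n^{-\mu}$, the worst-case error is $\delta^{\mu/(\mu+2^{K-1})+o(1)}$. The lower bounds hold for every choice of the regularization parameter.

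**MSC2020 subject classification:** 65J20, 47A52, 41A46

## 1 Introduction

Let $A$ be an injective linear operator from the real sequence space $\ell^1$ into a real Banach space $Y$. Given data with $\|y^\delta-Ax^\dagger\|\le\delta$, the method of $\ell^1$-regularization approximates $x^\dagger\in\ell^1$ by minimizers $x_\alpha^\delta$ of

$$\|Ax-y^\delta\|^p+\alpha\|x\|_1,\qquad \alpha>0,\quad 1\le p<\infty. \tag{1.1}$$

As in [8], we think of $x$ as the coefficient sequence of an element of a Hilbert space on which the forward operator is bounded. After normalization this means

$$\|Ax\|\le\|x\|_2\qquad\text{for all }x\in\ell^1. \tag{1.2}$$

Minimizers of (1.1) then exist.

Rates for non-sparse $x^\dagger$ go back to [3]. Flemming, Hofmann and Veselić [8] derived them from a source condition with three parts: source elements (i) have bounded norm, (ii) reproduce given signs on a set of $n$ indices, and (iii) are bounded by some $c<1$ outside this set. They proved that (i) and (ii), required for all such sets, are equivalent to the *restricted injectivity property*

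$$\|x\|_1\le\gamma_n\|Ax\|\qquad\text{whenever }|\operatorname{supp}x|\le n. \tag{1.3}$$

Part (iii) remained an additional hypothesis, and its relation to (1.3) is the subject of their outlook.

Later, Flemming and Gerth [7] showed that all three parts hold automatically on the sets $\{1,\dots,n\}$, for every $c\in(0,1)$. Their argument gives no estimate for the constants, and they asked whether $c$ influences how these grow with $n$. Optimal rates are known under two-sided estimates for $A$ in weighted sequence spaces [13].

In compressed sensing, a condition equivalent to (i)–(iii) is derived from restricted isometry at one sufficiently large sparsity level [4, 9]. Condition numbers may even grow with the level [2, 12]. Those arguments use a lower bound for $\|Ax\|$ in terms of $\|x\|_2$. With (1.2) and (1.3), the usual estimate at level $m$ produces a factor of order $\gamma_m/\sqrt m\ge1$ where a small one is needed. In the case $\gamma_n=O(\sqrt n)$, (1.3) is a Bernstein inequality in the sense of nonlinear approximation, studied in [10].

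Our aim is to find out how far the rate theorem of [8] extends when only (1.2) and (1.3) are known. Although no single level need suffice, the contributions of all levels add up, and the outcome is governed by the partial sums of $\sum_n1/(\sqrt n\,\gamma_n)$. The worst-case Hölder exponent can depend on a constant factor in $\gamma_n$. The same analysis answers the question from [7] affirmatively.

Section 2 states the results and Section 3 proves the upper bounds. Section 4 constructs an extremal operator, and Section 5 treats convergent series. Sections 6 and 7 contain examples and open questions.

## 2 Necessary and sufficient conditions for convergence rates

For $x\in\ell^1$ let $x^*$ be the nonincreasing rearrangement of $|x|$, and put

$$S_m(x)=\sum_{k\le m}x_k^*,\qquad T_m(x)=\sum_{k>m}x_k^*,\qquad \sigma_m(x)=\Big(\sum_{k>m}(x_k^*)^2\Big)^{1/2}.$$

We write $P_M$ for the coordinate projection onto $M\subseteq\mathbb N$. An index function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero.

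Let $M$ be finite, $c\in[0,1)$ and $\Gamma\ge0$. The source condition of [8] on $M$ requires, for each $\xi\in\{-1,1\}^M$ extended by zero, some $\eta\in Y^*$ with

$$\text{(i) }\|\eta\|\le\Gamma,\qquad\text{(ii) }P_MA^*\eta=\xi,\qquad\text{(iii) }\|(I-P_M)A^*\eta\|_\infty\le c .$$

A standard duality argument identifies it with the robust null space property [9, Section 4.3].

**Lemma 2.1.** *The source condition holds on $M$ if and only if*

$$\|P_Mx\|_1\le c\|(I-P_M)x\|_1+\Gamma\|Ax\|\qquad\text{for all }x\in\ell^1. \tag{2.1}$$

*Proof.* To get (2.1), pair $x$ with $A^*\eta$, where $\xi$ carries the signs of $x$ on $M$.

Conversely, by (2.1) the functional $((I-P_M)x,Ax)\mapsto\langle\xi,x\rangle$ is dominated by the seminorm $c\|u\|_1+\Gamma\|y\|$ on $\ell^1\times Y$. A Hahn–Banach extension $(\zeta,\eta)$ satisfies $\|\zeta\|_\infty\le c$, $\|\eta\|\le\Gamma$ and $\xi=(I-P_M)\zeta+A^*\eta$. ∎

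Let $\Gamma_n(A,c)\in[0,\infty]$ be the least $\Gamma$ that works for all $M$ with $|M|\le n$. Equivalently, it is the least $\Gamma$ with

$$(1+c)S_n(x)\le c\|x\|_1+\Gamma\|Ax\|\qquad\text{for all }x\in\ell^1. \tag{2.2}$$

Let $\Gamma_n^0(A,c)\le\Gamma_n(A,c)$ be the least constant for the single set $M=\{1,\dots,n\}$. This is the best constant in [7, Condition 4], because sign vectors with zero entries are averages of those without.

We measure the error at the best possible regularization parameter:

$$E_A(x^\dagger,\delta)=\sup_{\|y^\delta-Ax^\dagger\|\le\delta}\ \inf\big\{\|x_\alpha^\delta-x^\dagger\|_1:\ \alpha>0,\ x_\alpha^\delta\text{ minimizes (1.1)}\big\}.$$

Lower bounds for $E_A$ apply to every parameter choice rule. Our upper bounds will be realized by a priori choices.

Conditions (1.2) and (1.3) force $\gamma_n\ge\sqrt n$. The following is assumed throughout.

**Assumption 2.2.** The sequence $\gamma=(\gamma_n)$ is nondecreasing, and $\kappa_n:=\gamma_n/\sqrt n>1$ for all $n$.

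We call $\gamma$ *regular* if $(\kappa_n)$ is nondecreasing and unbounded. Let $\mathcal A(\gamma)$ be the class of injective operators, with any Banach space $Y$, that satisfy (1.2) and, for all $n$, (1.3). Let $\mathcal A_0(\gamma)$ consist of those members that are restrictions of injective, positive, self-adjoint operators on $Y=\ell^2$.

For $\lambda>0$ define

$$\Lambda(a,b)=\sum_{a<k\le b}\frac1{\sqrt k\,\gamma_k}=\sum_{a<k\le b}\frac1{k\kappa_k},\qquad N_\lambda(n)=\min\{N>n:\Lambda(n,N)\ge\lambda\},$$

with $\min\emptyset=\infty$. The function $N_\lambda(n)$ is nondecreasing in $n$ and $\lambda$. If $\Lambda(0,\infty)=\infty$, we set

$$\varphi_\lambda(\delta)=\inf_{n\in\mathbb N}\Big(T_n(x^\dagger)+\sqrt{N_\lambda(n)}\,\delta\Big),$$

which tends to zero with $\delta$.

**Theorem 2.3.**

*(a) Suppose $\sum_n1/(\sqrt n\,\gamma_n)=\infty$. For all $A\in\mathcal A(\gamma)$, $n\in\mathbb N$ and $c\in(0,1)$,*

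$$\Gamma_n(A,c)\le2\sqrt{N_\lambda(n)}\qquad\text{with }\lambda=\tfrac\pi2\big(1+\tfrac1c\big).$$

*Moreover, $E_A(x^\dagger,\delta)\le36\,\varphi_{3\pi/2}(\delta)$ for all $x^\dagger\in\ell^1$ and $\delta>0$.*

*(b) Suppose the series converges. For every non-sparse $x^\dagger\in\ell^1$ and every index function $\psi$ there is $A\in\mathcal A_0(\gamma)$ with $E_A(x^\dagger,\delta)/\psi(\delta)\to\infty$ as $\delta\to0$.*

*(c) Put $\underline\kappa_n=\inf_{m\ge n}\kappa_m$. If $\sum_n1/(n\underline\kappa_n)=\infty$, then $\Gamma_n(A,c)<\infty$ for all $A\in\mathcal A(\gamma)$, $n\in\mathbb N$ and $c\in(0,1)$. Otherwise there are $A\in\mathcal A_0(\gamma)$ and $n$ with $\Gamma_n(A,c)=\infty$ for all $c\in[0,1)$.*

Parts (a) and (b) decide whether restricted injectivity guarantees a rate. Part (c) decides whether it implies the full source condition, with constants that may depend on $A$. For regular $\gamma$ the two series coincide, and in the divergent case we can locate the critical value of $\lambda$.

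**Theorem 2.4.** *Let $\gamma$ be regular with $\sum_n1/(\sqrt n\,\gamma_n)=\infty$.*

*(a) If $c\in(0,1)$ and $\lambda>\log(1+1/c)$, then*

$$\Gamma_n(A,c)\le\sqrt{N_\lambda(n)}\qquad\text{for all }A\in\mathcal A(\gamma)\text{ and }n\ge n_0(\gamma,c,\lambda).$$

*If $\lambda>\log2$, then $E_A(x^\dagger,\delta)\le C(\gamma,\lambda)\,\varphi_\lambda(\delta)$ for all $A\in\mathcal A(\gamma)$, $x^\dagger\in\ell^1$ and $\delta>0$.*

*(b) There is one operator $A\in\mathcal A_0(\gamma)$ with both of the following properties. If $c\in(0,1)$ and $0<\lambda<\log(1+1/c)$, then*

$$\Gamma_n^0(A,c)\ge\sqrt{N_\lambda(n)}\qquad\text{for all large }n.$$

*If $0<\lambda<\log2$, there is $d>0$ such that every positive nonincreasing $x^\dagger\in\ell^1$ satisfies*

$$E_A(x^\dagger,\delta)\ge d\,\varphi_\lambda(\delta)\qquad\text{for all small }\delta.$$

*For any other non-sparse $x^\dagger$ the last bound holds with an operator in $\mathcal A_0(\gamma)$ adapted to the order and signs of its entries.*

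**Remark 2.5.** One might hope that (iii) can be added at the price of a constant factor in $\gamma_n$. For nondecreasing $(\kappa_n)$, this is possible on the whole class exactly when $(\kappa_n)$ is bounded. In the bounded case $N_\lambda(n)=O(n)$ and Theorem 2.3(a) applies. In the unbounded case either Theorem 2.3(c) gives infinite constants, or Theorem 2.4(b) applies, and $\sqrt{N_\lambda(n)}\ge\sqrt n\,e^{\lambda\kappa_n/2}$ by (2.4) below.

Two lemmas connect the operator with the error. The first is the argument of [8, Theorem 2.2] combined with the usual a priori parameter choice.

**Lemma 2.6.** *Let $\Gamma_n(A,c)\le\Gamma$ with $0<\Gamma<\infty$, and let $\alpha=\delta^{p-1}/(2\Gamma)$. Then*

$$\tfrac{1-c}{1+c}\,\|x_\alpha^\delta-x^\dagger\|_1\le2T_n(x^\dagger)+6\Gamma\delta .$$

*Proof.* Put $h=x_\alpha^\delta-x^\dagger$ and $r=\|Ax_\alpha^\delta-y^\delta\|$. Splitting off the $n$ largest entries of $x^\dagger$ and using minimality, we get

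$$\|h\|_1-2S_n(h)-2T_n(x^\dagger)\le\|x_\alpha^\delta\|_1-\|x^\dagger\|_1\le2\Gamma(\delta-r^p\delta^{1-p}).$$

Now use (2.2), $\|Ah\|\le r+\delta$ and $r-r^p\delta^{1-p}\le\delta$. ∎

**Lemma 2.7.** *If $\|Ah\|\le\delta$, then $E_A(x^\dagger,\delta)\ge\|x^\dagger\|_1-\|x^\dagger-h\|_1$.*

*Proof.* For $y^\delta=A(x^\dagger-h)$, minimality gives $\|x_\alpha^\delta\|_1\le\|x^\dagger-h\|_1$ for every $\alpha$. ∎

We also record some elementary facts about $N_\lambda$. Each term of $\Lambda(n,N)$ is at most $1/n$, so

$$\Lambda(n,N)\le\lambda+1/n\qquad\text{for }n\le N\le N_\lambda(n). \tag{2.3}$$

If $(\kappa_n)$ is nondecreasing, then

$$\Lambda(a,b)\le\kappa_a^{-1}\log(b/a). \tag{2.4}$$

Finally, let $\gamma$ be as in Theorem 2.4, $\lambda<\lambda'$ and $C\in\mathbb N$. Then $\Lambda(n,CN_\lambda(Cn))\le\lambda+1/n+2\kappa_n^{-1}\log C$. Hence

$$C\,N_\lambda(Cn)\le N_{\lambda'}(n)\qquad\text{for all large }n. \tag{2.5}$$

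## 3 Upper bounds

Let $A\in\mathcal A(\gamma)$. Applying (1.3) to the $m$ largest entries of $x$ and (1.2) to the rest gives

$$S_m(x)\le\gamma_m\big(\|Ax\|+\sigma_m(x)\big). \tag{3.1}$$

So if $\|Ax\|$ is small and $S_n(x)$ is not, $x$ must have a substantial tail at many later levels.

The next lemma is a form of Stechkin's inequality; see [1, 11] for the constant.

**Lemma 3.1.** *For $x\in\ell^1$ we have $\sum_{m\ge1}\sigma_m(x)/\sqrt m\le\frac\pi2\|x\|_1$.*

*Proof.* Write $x^*=\sum_kd_k\mathbf 1_{\{1,\dots,k\}}$ with $d_k=x_k^*-x_{k+1}^*\ge0$. Then $\sum_kkd_k=\|x\|_1$ and $\sigma_m(x)\le\sum_{k>m}d_k\sqrt{k-m}$. It remains to note that

$$\sum_{m=1}^k\sqrt{\frac{k-m}m}\le\int_0^k\sqrt{\frac{k-t}t}\,dt=\frac{\pi k}2.\qquad∎$$

*Proof of Theorem 2.3(a).* Divide (3.1) by $\sqrt m\,\gamma_m$ and sum over $n<m\le N:=N_\lambda(n)$. This gives

$$\lambda S_n(x)\le2\sqrt N\,\|Ax\|+\tfrac\pi2\|x\|_1 .$$

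For the stated $\lambda$, this is (2.2) with $\Gamma=\frac{4c}\pi\sqrt N$. Lemma 2.6 with $c=1/2$ yields the error bound. ∎

The factor $\pi/2$ comes from flat sequences. To remove it, we use (3.1) at each level separately through a majorization inequality of Tomić–Weyl type.

**Lemma 3.2.** *Let $u_1\ge\dots\ge u_r\ge0$ and $g_1,\dots,g_r\ge0$. If $\sum_{k\ge m}g_k^2\le\sum_{k\ge m}u_k^2$ for all $m$, then $\sum g_k\le\sum u_k$.*

*Proof.* Where $u_k=0$ we have $g_k=0$, so we may assume $u_r>0$. The weights $1/u_k$ are nondecreasing, and summation by parts gives $\sum g_k^2/u_k\le\sum u_k$. By the Cauchy–Schwarz inequality,

$$\Big(\sum g_k\Big)^2\le\sum\frac{g_k^2}{u_k}\,\sum u_k\le\Big(\sum u_k\Big)^2.\qquad∎$$

*Proof of Theorem 2.4(a).* Put $s=c/(1+c)$ and choose $\lambda'$ with $\log(1/s)<\lambda'<\lambda$. Take $J\in\mathbb N$ so large that $\varepsilon=\lambda'/J$ satisfies

$$\varepsilon\le\tfrac12,\qquad s\,\big(1+\varepsilon(1-\varepsilon)\big)^J>1. \tag{3.2}$$

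Define integers $a_0<b_0<a_1<b_1<\dots$ by

$$a_0=n,\qquad b_i=N_\varepsilon(a_i),\qquad a_{i+1}=\big\lceil\gamma_{b_i}^2/(\varepsilon s)^2\big\rceil .$$

By (2.3) and (2.4),

$$\Lambda(a_i,a_{i+1})\le\varepsilon+\frac1n+\sup_{b\ge n}\frac{\log\big(2\kappa_b^2/(\varepsilon s)^2\big)}{\kappa_b}.$$

The right-hand side tends to $\varepsilon$ as $n\to\infty$. For $n\ge n_0(\gamma,c,\lambda)$ we therefore have $\Lambda(n,a_J)<\lambda$, and so $a_J<N:=N_\lambda(n)$.

Suppose that (2.2) with $\Gamma=\sqrt N$ fails for some $x$ with $\|x\|_1=1$. Omitting the argument $x$, we have $S_n>s$ and $\|Ax\|<N^{-1/2}$. Fix $i<J$ and write

$$a=a_i,\qquad b=b_i,\qquad a'=a_{i+1},\qquad \tau=(1-\varepsilon)S_a .$$

Then $\|Ax\|<(a')^{-1/2}\le\varepsilon S_a/\gamma_b$, so (3.1) gives $\sigma_m\ge\tau/\gamma_m$ for $a\le m\le b$. On the other hand,

$$\sigma_{a'}^2\le x_{a'}^*\|x\|_1\le1/a'\le\tau^2/\gamma_b^2 .$$

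Regularity implies

$$\gamma_{k-1}^{-2}-\gamma_k^{-2}\ge\kappa_k^{-2}\Big(\frac1{k-1}-\frac1k\Big)\ge\frac1{(k\kappa_k)^2}.$$

Consequently, for $a\le m\le b$,

$$\sum_{m<k\le a'}(x_k^*)^2\ge\tau^2\big(\gamma_m^{-2}-\gamma_b^{-2}\big)\ge\sum_{m<k\le b}\Big(\frac\tau{k\kappa_k}\Big)^2 .$$

Apply Lemma 3.2 on the index range $a<k\le a'$, with $u_k=x_k^*$, with $g_k=\tau/(k\kappa_k)$ for $k\le b$, and with $g_k=0$ for $k>b$. We obtain $S_{a'}-S_a\ge\tau\Lambda(a,b)\ge\tau\varepsilon$, that is,

$$S_{a_{i+1}}\ge\big(1+\varepsilon(1-\varepsilon)\big)S_{a_i}.$$

Now (3.2) gives $S_{a_J}>1=\|x\|_1$, a contradiction.

If $\lambda>\log2$, choose $c<1$ with $\log(1+1/c)<\lambda$. Since $\Gamma_n$ is nondecreasing in $n$, we have $\Gamma_n(A,c)\le C\sqrt{N_\lambda(n)}$ for all $n$, with $C$ independent of $A$. Lemma 2.6 completes the proof. ∎

## 4 An extremal operator

Our operators shrink certain disjointly supported vectors and fix their orthogonal complement. Matrices with a one-dimensional kernel were used in [5] to limit restricted isometry criteria. The ratio $S_m/(\sqrt m\,\sigma_m)$ of a kernel vector appears in [10, Proposition 3.2] in connection with Bernstein inequalities. The following lemma combines infinitely many such blocks and keeps the constants $\gamma_m$ exactly.

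**Lemma 4.1.** *Let $(h_j)$ be countably many nonzero, finitely supported vectors with disjoint supports, and let $\varepsilon_j>0$. Suppose that numbers $W_j(m)\ge0$, with $W_j(0)=0$, satisfy*

$$S_m(h_j)^2\le W_j(m)\big(\sigma_m(h_j)^2+\varepsilon_j^2\big)\qquad\text{for all }j,m, \tag{4.1}$$

$$\sum_jW_j(m_j)\le\gamma_m^2-m\qquad\text{whenever }\sum_jm_j\le m. \tag{4.2}$$

*Then there is $A\in\mathcal A_0(\gamma)$ with $\|Ah_j\|\le\varepsilon_j$ for all $j$.*

*Proof.* Discard the $j$ with $\varepsilon_j\ge\|h_j\|_2$; the operator below fixes these vectors. For the remaining $j$ let $Q_j$ be the orthogonal projection onto the span of $h_j$, and put

$$A=I-\sum_j\Big(1-\frac{\varepsilon_j}{\|h_j\|_2}\Big)Q_j .$$

This is an injective, positive, self-adjoint contraction on $\ell^2$ with $\|Ah_j\|=\varepsilon_j$.

Let $x$ have support $M$ with $|M|\le m$, and put $m_j=|M\cap\operatorname{supp}h_j|$. Write $x=r+\sum_jt_jh_j$ with $r$ orthogonal to all $h_j$. The sum is finite, since $t_j=0$ if $m_j=0$. Outside $M$ we have $r=-\sum_jt_jh_j$. Therefore

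$$\|Ax\|^2=\|r\|_2^2+\sum_jt_j^2\varepsilon_j^2\ge\|P_Mr\|_2^2+\sum_jt_j^2\big(\sigma_{m_j}(h_j)^2+\varepsilon_j^2\big).$$

By (4.1), the Cauchy–Schwarz inequality and (4.2),

$$\|x\|_1\le\sqrt m\,\|P_Mr\|_2+\sum_j|t_j|S_{m_j}(h_j)\le\Big(m+\sum_jW_j(m_j)\Big)^{1/2}\|Ax\|\le\gamma_m\|Ax\|.\qquad∎$$

For regular $\gamma$, condition (4.2) holds with $W_j(m)=\gamma_m^2-m=m(\kappa_m^2-1)$. We next construct vectors that satisfy the corresponding condition (4.1) and have as little mass as Section 3 permits.

**Lemma 4.2.** *Let $\gamma$ be regular and $0<\lambda<\lambda'$. For all large $n$ and all integers $N$ with $n\le N\le N_\lambda(n)$, there is a finitely supported $u\ge0$ with*

$$u_1=\dots=u_n=1/n,\qquad\|u\|_1\le e^{\lambda'},$$

*and*

$$S_m(u)^2\le m(\kappa_m^2-1)\big(\sigma_m(u)^2+1/N\big)\qquad\text{for all }m. \tag{4.3}$$

*Proof.* Choose $\theta>1$ with $\theta\lambda<\lambda'$, and an integer $R\ge2$ with $\theta^2(1-1/R)>1$. Put $\nu(k)=\lceil k/(2R)\rceil$ and $s_k=u_1+\dots+u_k$. Starting from $u_1=\dots=u_n=1/n$, define

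$$u_k=\frac{\theta\,s_{k-1}}{k\,\kappa_{\nu(k)}}\quad(n<k\le RN),\qquad u_k=0\quad(k>RN).$$

All largeness conditions on $n$ below are independent of $N$.

*Monotonicity.* For large $n$ we have $\kappa_{\nu(k)}\ge\theta$ when $k>n$. Then $u_{n+1}\le1/(n+1)$, and for $n<k<RN$,

$$\frac{u_{k+1}}{u_k}\le\frac{s_k}{s_{k-1}}\cdot\frac k{k+1}\le1 .$$

Thus $u$ is nonincreasing and $S_m(u)=s_m$.

*Total mass.* Put $i_0=\nu(n+1)$. For $i\ge2$, the sum of $1/k$ over $\nu(k)=i$ is at most $1/(i-1)$. Since $s_n=1$ and $s_k/s_{k-1}=1+\theta/(k\kappa_{\nu(k)})$,

$$\log\|u\|_1\le\theta\sum_{i=i_0}^N\frac1{(i-1)\kappa_i}\le\frac{\theta\,i_0}{i_0-1}\big(\Lambda(i_0-1,n)+\Lambda(n,N)\big).$$

The ratio $n/(i_0-1)$ stays bounded. By (2.3) and (2.4), the last expression is at most $\theta\lambda+o(1)$, which is below $\lambda'$ for large $n$.

*Proof of (4.3).* First let $n\le m\le N$. For $m<k\le Rm$ we have $\nu(k)\le\lceil m/2\rceil$ and $s_{k-1}\ge s_m$. By the choice of $R$ and because $\kappa_m\to\infty$, for large $n$ we get

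$$\sigma_m(u)^2\ge\frac{\theta^2s_m^2}{\kappa_{\lceil m/2\rceil}^2}\Big(\frac1{m+1}-\frac1{Rm+1}\Big)\ge\frac{s_m^2}{m\big(\kappa_{\lceil m/2\rceil}^2-1\big)}. \tag{4.4}$$

This implies (4.3).

For $n/2\le m<n$, inequality (4.4) at level $n$ gives

$$m(\kappa_m^2-1)\sigma_m(u)^2\ge m/n\ge s_m^2 .$$

For $m<n/2$ we have $s_m=m/n$ and $\sigma_m(u)^2\ge1/(2n)$. It suffices that $2m/n\le\kappa_m^2-1$. This is true when $\kappa_m^2\ge2$, and it is true for the finitely many other $m$ once $n$ is large.

For $m>N$ and large $n$, we have $m(\kappa_m^2-1)/N\ge\kappa_n^2-1\ge e^{2\lambda'}\ge s_m^2$. ∎

*Proof of Theorem 2.4(b).* Enumerate the pairs of rationals $0<\lambda_r<\lambda_r'$ by $r=1,2,\dots$. The sets

$$H_{r,j}=\{2^r(2i-1):2^j<i\le2^{j+1}\}$$

are pairwise disjoint and consist of even numbers. We have $|H_{r,j}|=2^j$ and $\max H_{r,j}<D_r2^j$, where $D_r=2^{r+2}$.

For each $r$ and all sufficiently large $j$, take the vector from Lemma 4.2 for the pair $(\lambda_r,\lambda_r')$, with $n=2^j$ and $N=N_{\lambda_r}(2^j)$. Place its first $2^j$ entries on $H_{r,j}$ and its other nonzero entries on odd indices, using each odd index at most once. Call the result $h_{r,j}$. Lemma 4.1 provides $A\in\mathcal A_0(\gamma)$ with

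$$\|Ah_{r,j}\|\le N_{\lambda_r}(2^j)^{-1/2}.$$

The mass of $h_{r,j}$ is $1$ on $H_{r,j}$ and at most $e^{\lambda_r'}-1$ elsewhere.

*Source constants.* Choose $r$ with $\lambda<\lambda_r<\lambda_r'<\log(1+1/c)$, so that $d_0=1-c(e^{\lambda_r'}-1)>0$. Given a large $n$, choose $j$ with $D_r2^j\le n<D_r2^{j+1}$. Testing (2.1) with $M=\{1,\dots,n\}$ and $x=h_{r,j}$ gives

$$\Gamma_n^0(A,c)^2\ge d_0^2\,N_{\lambda_r}(2^j)\ge N_\lambda(n).$$

The last step is (2.5) with $C\ge\max\{2D_r,d_0^{-2}\}$.

*Error.* Choose $r$ with $\lambda<\lambda_r<\lambda_r'<\log2$, and write $D=D_r$. Let $x^\dagger$ be positive and nonincreasing. Given a large $n$, choose $J$ with $D2^J\le n<D2^{J+1}$, and put

$$b_j=2^jx^\dagger_{D2^j},\qquad B=\sum_{j\ge J}b_j .$$

Dyadic summation shows $T_n(x^\dagger)/D\le B<\infty$. Define

$$t=\min\Big\{B,\ \delta\sqrt{N_{\lambda_r}(2^J)}\Big\},\qquad h=\frac tB\sum_{j\ge J}b_jh_{r,j}.$$

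Then $\|Ah\|\le\delta$. On the sets $H_{r,j}$ we have $0\le h_k\le x_k^\dagger$, and the total mass of $h$ there is $t$. Its remaining mass is at most $(e^{\lambda_r'}-1)t$. Lemma 2.7 therefore gives $E_A(x^\dagger,\delta)\ge(2-e^{\lambda_r'})t$.

By (2.5), $N_{\lambda_r}(2^J)\ge N_\lambda(2D\cdot2^J)\ge N_\lambda(n+1)$. So for all $\delta>0$ and all $n$ beyond a bound independent of $\delta$,

$$E_A(x^\dagger,\delta)\ge\frac{2-e^{\lambda_r'}}D\min\Big\{T_n(x^\dagger),\ \delta\sqrt{N_\lambda(n+1)}\Big\}.$$

Take the largest $n$ with $T_n(x^\dagger)>\delta\sqrt{N_\lambda(n)}$. It exists for small $\delta$ and tends to infinity as $\delta\to0$. Using $n$ and $n+1$ in the definition of $\varphi_\lambda$, we see that both terms in the minimum are at least $\varphi_\lambda(\delta)/2$. This proves the error bound.

For a general non-sparse $x^\dagger$, enumerate its support by nonincreasing modulus and transport the vectors $h_{r,j}$ to this support, with the signs of $x^\dagger$. The hypotheses of Lemma 4.1 are unaffected, and the same argument applies. ∎

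## 5 Convergent series

When the series converges, the vectors $h_j$ can be shrunk as much as we like. Since Theorem 2.3(b) assumes no regularity, we need a variant of Lemma 4.2.

**Lemma 5.1.** *Let $(w_m)$ be positive and nondecreasing with $\sum_m1/(\sqrt m\,w_m)<\infty$. There is $n\in\mathbb N$ such that for every $\varepsilon>0$ some finitely supported $u\ge0$ satisfies $u_1=\dots=u_n=1/n$, $\|u\|_1\le3/2$, and*

$$S_m(u)^2\le w_m^2\big(\sigma_m(u)^2+\varepsilon^2\big)\qquad\text{for all }m.$$

*Proof.* Cauchy condensation gives $\sum_i2^{i/2}/w_{2^i}<\infty$, and hence $w_m/\sqrt m\to\infty$. Choose $I$ so large that

$$\sum_{i\ge I}\frac{2^{i/2}}{w_{2^i}}\le\frac1{16},\qquad m^2\le2^Iw_m^2\quad\text{for all }m<2^I.$$

The second condition is automatic when $w_m^2\ge m$, so it concerns only finitely many $m$. Put $b_i=2^{1-i/2}/w_{2^i}$, a decreasing sequence, and choose $n\ge1/b_I$.

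Given $\varepsilon$, choose $I'\ge I$ with $w_{2^{I'}}\varepsilon\ge3/2$. Let $u$ consist of $n$ entries $1/n$, followed by $2^{i+2}$ entries $b_i$ for each $i=I,\dots,I'$. Then $\|u\|_1\le3/2$. The last inequality follows in three cases.

- For $m<2^I$ we have $S_m(u)\le mb_I$ and $\sigma_m(u)^2\ge2^Ib_I^2$.
- For $2^i\le m<2^{i+1}$ with $I\le i\le I'$ we have $\sigma_m(u)^2\ge2^{i+1}b_i^2\ge8/w_m^2$.
- For $m\ge2^{I'+1}$ we have $w_m\varepsilon\ge3/2$. ∎

*Proof of Theorem 2.3(b).* As in the preceding proof, $\kappa_m\to\infty$. Hence $\theta=\inf_m(1-\kappa_m^{-2})>0$. The numbers $W_j(m)=2^{-j}\theta\gamma_m^2$, for $j,m\ge1$, satisfy (4.2). Lemma 5.1 with $w_m^2=W_j(m)$ provides integers $n_j$.

Choose disjoint sets $H_j\subset\operatorname{supp}x^\dagger$ with $|H_j|=n_j$, leaving infinitely many indices unused. Put

$$t_j=n_j\min_{k\in H_j}|x_k^\dagger|>0 .$$

Choose $\delta_j$ strictly decreasing to zero with $j\psi(\delta_j)\le t_j$, and set $\varepsilon_j=\delta_{j+1}/t_j$.

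Take the vector from Lemma 5.1 for $\varepsilon_j$. Place its first $n_j$ entries on $H_j$, with the signs of $x^\dagger$, and its other nonzero entries on indices not used before. This defines disjointly supported vectors $h_j$. Lemma 4.1 gives $A\in\mathcal A_0(\gamma)$ with $\|A(t_jh_j)\|\le\delta_{j+1}$.

For $\delta_{j+1}\le\delta\le\delta_j$, Lemma 2.7 yields

$$E_A(x^\dagger,\delta)\ge\|x^\dagger\|_1-\|x^\dagger-t_jh_j\|_1\ge\frac{t_j}2\ge\frac j2\,\psi(\delta).\qquad∎$$

*Proof of Theorem 2.3(c).* Suppose first that $\Gamma_n(A,c)=\infty$ for some $A\in\mathcal A(\gamma)$, $n$ and $c\in(0,1)$. We show that $\sum_l1/(l\underline\kappa_l)$ converges.

Put $s=c/(1+c)$. By (2.2) there are unit vectors $x^{(j)}\in\ell^1$ with $S_n(x^{(j)})>s$ and $\|Ax^{(j)}\|\to0$. A subsequence converges coordinatewise, and hence weakly in $\ell^2$, to an element of $\ell^1$. By (1.2) and injectivity, this element is zero.

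Passing to a further subsequence and truncating, we obtain disjointly supported vectors $z_j$ with

$$\|z_j\|_1\le1,\qquad S_n(z_j)\ge s/2,\qquad\|Az_j\|\to0 .$$

By a diagonal argument we may assume that $\sigma_l(z_j)$ has a limit $\rho_l$ for every $l$.

Fix $m\ge l\ge n$ and put $k=\lfloor m/l\rfloor\ge m/(2l)$. Keep the $l$ largest entries of each of $z_{j+1},\dots,z_{j+k}$, and let $v$ be the sum of these truncations. It has at most $m$ nonzero entries, so

$$\frac{ks}2\le\|v\|_1\le\gamma_m\|Av\|\le\gamma_m\bigg(\sum_{i=1}^k\|Az_{j+i}\|+\Big(\sum_{i=1}^k\sigma_l(z_{j+i})^2\Big)^{1/2}\bigg).$$

Letting $j\to\infty$ gives $\rho_l\ge s/(3\sqrt l\,\kappa_m)$. Since $m\ge l$ is arbitrary, Fatou's lemma and Lemma 3.1 show that

$$\frac s3\sum_{l\ge n}\frac1{l\underline\kappa_l}\le\sum_{l\ge n}\frac{\rho_l}{\sqrt l}\le\frac\pi2 .$$

Conversely, let the series converge. Then $\underline\kappa_m\to\infty$, so the infima defining $\underline\kappa_m$ are attained and exceed $1$. Thus $\underline\gamma_m=\sqrt m\,\underline\kappa_m$ is regular, and $\mathcal A_0(\underline\gamma)\subseteq\mathcal A_0(\gamma)$.

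Apply Lemma 4.2 to $\underline\gamma$ with $\lambda=1/4$ and $\lambda'=1/2$. For a fixed large $n$ we have $N_\lambda(n)=\infty$, so the lemma provides a vector for every $N\ge n$. Place these vectors on disjoint supports and call them $h_N$. Lemma 4.1 gives $A\in\mathcal A_0(\underline\gamma)$ with $\|Ah_N\|\le N^{-1/2}$.

If (2.1) held with a finite $\Gamma$ for all $|M|\le n$, testing it with $h_N$ would give

$$1\le c\,(e^{1/2}-1)+\Gamma N^{-1/2}\qquad\text{for all }N\ge n.$$

This is impossible for $c<1$. ∎

## 6 Examples

In this section $x^\dagger$ satisfies $T_n(x^\dagger)\asymp n^{-\mu}$ with $\mu>0$. The *worst-case error* is the supremum of $E_A(x^\dagger,\delta)$ over $A\in\mathcal A(\gamma)$. Whenever we give its order, Theorem 2.4(b) shows that a single operator attains this order.

**Example 6.1 (Logarithmic factors).** Let $\gamma_n=\sqrt n\,\max\{2,K(\log n)^a\}$ with $K,a>0$. This sequence is regular.

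For $a<1$ we have $N_\lambda(n)=n^{1+o(1)}$, and the worst-case error is $\delta^{\mu/(\mu+1/2)+o(1)}$.

For $a=1$ we have, uniformly in $N>n$,

$$\Lambda(n,N)=K^{-1}(\log\log N-\log\log n)+o(1).$$

Hence $N_\lambda(n)=n^{e^{K\lambda}+o(1)}$. Letting $\lambda$ approach $\log2$ from both sides in Theorem 2.4, we find the worst-case error

$$\delta^{\frac{\mu}{\mu+2^{K-1}}+o(1)}.$$

For $a>1$ the series converges, and convergence can be arbitrarily slow.

Inserting $\gamma_n$ into the rate function of [8] without checking (iii) would suggest the exponent $\mu/(\mu+1/2)$ in all three cases.

**Example 6.2 (Dependence on $c$).** Take $a=1$ in Example 6.1, and let $A$ be the operator from Theorem 2.4(b). Both parts of that theorem together give

$$\Gamma_n^0(A,c)=n^{\frac12(1+1/c)^K+o(1)}\qquad\text{for every }c\in(0,1).$$

Thus, for one fixed injective operator on $\ell^2$, different values of $c$ lead to different polynomial growth of the best source constants. This answers the question in [7, Section 5].

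**Example 6.3 (Rates slower than every power).** Let $\gamma$ be regular with $\gamma_n=\sqrt n\,\log n\,\log\log n$ for large $n$. Then $\log N_\lambda(n)=(\log n)^{e^\lambda+o(1)}$, and the worst-case error is

$$\exp\Big(-\big(\log(1/\delta)\big)^{1/2+o(1)}\Big).$$

**Remark 6.4.** These losses are caused by the $\ell^1$-penalty. Let $A\in\mathcal A(\gamma)$, and let $\hat x$ be any $n$-sparse vector with $\|A\hat x-y^\delta\|\le\delta+\sigma_n(x^\dagger)$. The best $n$-term approximation of $x^\dagger$ is one such vector. Comparing $\hat x$ with it by (1.3) gives

$$\|\hat x-x^\dagger\|_1\le T_n(x^\dagger)+2\gamma_{2n}\big(\delta+\sigma_n(x^\dagger)\big).$$

Here $\sigma_n(x^\dagger)=O(n^{-\mu-1/2})$. For $n\asymp\delta^{-1/(\mu+1/2)}$ the error is at most $\delta^{\mu/(\mu+1/2)-o(1)}$ in all the examples above, including those in which $\ell^1$-regularization is arbitrarily slow.

## 7 Outlook

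Theorem 2.4 leaves open what happens at the critical values $\lambda=\log(1+1/c)$ and $\lambda=\log2$ themselves. For non-regular $\gamma$, Theorem 2.3 decides whether a rate exists, but we have not determined its order.

The bound (1.2) is essential in our proofs. For operators that are bounded on $\ell^q$ instead, we expect the series $\sum_n1/(n^{1/q}\gamma_n)$ to play the same role. It would also be of interest to know whether the losses in Section 6 occur for convolution operators or other operators with a prescribed structure.
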